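# FAST LEGENDRE–FENCHEL TRANSFORM OF ARBITRARY ORDER ON GRIDS OF FIXED DIMENSION AND APPLICATIONS TO HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual discrete Legendre–Fenchel transform has order two at best on classes of smooth functions. We obtain every order at linear cost. Fix $d$ and $s>0$, and consider a function of Hölder regularity $s$, convex or not, on the unit cube of $\mathbb R^d$. From its values on a grid of mesh $1/N$ we compute its transform on a uniform grid of $M^d$ slopes, with error $O(N^{-s})$ and $O(N^d+M^d)$ operations of exact real arithmetic. The algorithm is deterministic, its cost bound is independent of the function, and both bounds are optimal among deterministic methods. For $s\ge2$ the maximizers converge in $L^1$ with the optimal order $s-1$. For Hamilton–Jacobi equations with data of regularity $s\ge 2$ and a convex Hamiltonian or initial condition, we evaluate Hopf's formulas with order $s$ at linear cost.

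**Key words.** Legendre–Fenchel transform, order of convergence, optimal complexity, Hamilton–Jacobi equation, Hopf's formula

**AMS subject classifications.** Primary, 26B25, 65Y20, 49L25; Secondary, 65M15

## 1. Introduction

Let $I:=[0,1]$ and let $u$ be continuous on $I^d$. Its Legendre–Fenchel transform is

$$u^*(y):=\max_{x\in I^d}\{x\cdot y-u(x)\},\qquad y\in\mathbb R^d. \tag{1.1}$$

Each slope $y$ gives a global optimization problem. A fast transform solves many of these problems together, at a cost close to that of reading the data.

The standard discretisation restricts $x$ to a grid of mesh $1/N$. Brenier's fast Legendre transform (FLT) [Br] evaluates it at $N^d$ slopes in $O(N^d\log N)$ operations. Corrias [C, Thms. 2.1 and 2.3] proved convergence, with order one for Lipschitz functions and order two for $C^2$ functions. More regularity does not help, since the order is two already for $u(x)=|x|^2/2$.

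Lucet [Lu] later made the cost linear on product grids, with the same discretisation; see also [FH]. An exact calculus for piecewise linear–quadratic functions has been developed in one and two variables [LBT], [HL], [KL]. Recently Bao, Zhang, and Yu [BZY] computed a nodal $c$-transform in linear time, under assumptions that include interior contact. They find candidates by pushing the nodes forward with local subgradients, and they add a quadratic correction around the best node. For (1.1), a correction of this kind cannot raise the worst-case order (Remark 2.3). We know of no earlier method of order higher than two and linear cost for nonconvex functions in every dimension.

Our main result, Theorem 2.1, gives such a method. For a function of Hölder regularity $s$ it has error $O(N^{-s})$, for any fixed $s>0$. It treats a uniform grid of $M^d$ slopes, or any equally well separated set, in $O(N^d+M^d)$ operations. The maximizers may be multiple, degenerate, or on the boundary. It follows that the complexity of computing (1.1) within $\varepsilon$ on such a grid is exactly of order $\varepsilon^{-d/s}+M^d$.

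We replace $u$ by a piecewise polynomial interpolant, and the error estimate is then standard. The new part is the fast computation of the transform of this nonconvex interpolant. The usual factorization into one-dimensional transforms does not give it, because a partial transform is no longer piecewise polynomial on the grid. We use two other properties.

1. Pairs consisting of a block of points and a cube of slopes can be eliminated by direct comparisons, until boundedly many remain for each value of $x+y$. This combines Minty's parametrization of monotone graphs [Mi] with an elimination in the spirit of [AKMSW].
2. At any slope, one of the $2^d$ children of a block can be ignored, much as in Willard's partition trees [W]. The information that identifies this child can be computed without reading the whole block.

As an application we consider

$$u_t+H(Du)=0\quad\text{in }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=u_0, \tag{1.2}$$

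with $u_0$ Lipschitz and $H$ locally Lipschitz, under one of the hypotheses

$$(H_1)\quad u_0\text{ is convex},\qquad\qquad (H_2)\quad H\text{ is convex}.$$

The viscosity solution is given, respectively, by

$$u(x,t)=\max_y\{x\cdot y-u_0^*(y)-tH(y)\}, \tag{1.3}$$

$$u(x,t)=\min_z\{u_0(z)+(tH)^*(x-z)\}, \tag{1.4}$$

where the transforms are taken over $\mathbb R^d$ (see [BE] and [DM, Thm. 3.8]). The estimates in [C, §4] are of order one, and (1.4) costs $O(N^3\log N)$ operations there when $d=2$. For data of regularity $s\ge2$ with known bounds, we obtain order $s$ and cost $O(N^d)$ in both cases, also at the singularities of $u$.

Throughout, an *operation* is an exact arithmetic operation or comparison, the reading or writing of a number, or the integer part of a number bounded by a fixed power of $N+M$. The constants grow quickly with the dimension and the order. We do not study rounding errors or practical performance.

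In §2 we describe the algorithm and give the convergence results. Section 3 establishes the two properties above and the cost bound. Section 4 treats (1.2).

## 2. Convergence of the high order FLT algorithm

Write $s=m+\alpha$, with $m\geq 0$ an integer and $0<\alpha\le1$. We denote by $\mathcal C^s$ the class $C^{m,\alpha}$, by $|u|_s$ the $\alpha$-Hölder seminorm of the derivatives of order $m$, and by $\|u\|_s$ the full norm. Thus $\mathcal C^1$ is the Lipschitz class and $\mathcal C^2$ contains $C^2(I^d)$.

### 2.1. Description of the algorithm

Fix integers $N\ge k\ge2$ and set $G_N:=\{0,1/N,\dots,1\}^d$. For each interval $[i/N,(i+1)/N]$ choose $k$ consecutive nodes that include its endpoints. Taking products, each closed grid cell $Q$ receives a stencil of $k^d$ nodes. Let $P_Q$ be the polynomial of degree less than $k$ in each variable that interpolates $u$ on this stencil. These polynomials agree on common faces, so they define a continuous function $\Pi u$. We set

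$$u_{N,k}^*(y):=\max_{x\in I^d}\{x\cdot y-\Pi u(x)\}. \tag{2.1}$$

The argument functions $h(y)$ and $h_{N,k}(y)$ are the lexicographically least maximizers in (1.1) and (2.1). For $k=2$ the maximum is attained on $G_N$, and (2.1) is the usual discrete transform.

A set of slopes $\mathcal Y$ has *resolution* $M\geq 1$ if it lies in a given cube $b+[0,\lambda]^d$ and its points are at mutual distance at least $\lambda/M$. For example, $G_M$ has resolution $M$.

Let $R$ be the least power of two with $R\ge\max(N,M)$. The substitution $x=\xi/N$, $y=b+\lambda\eta/R$ gives

$$x\cdot y-\Pi u(x)=\frac{\lambda}{RN}\{\xi\cdot\eta-f(\xi)\},\qquad f(\xi):=\frac{RN}{\lambda}\Big(\Pi u(\xi/N)-\frac{b\cdot\xi}N\Big).$$

In the rest of this subsection and in §3 we use the new variables and call them $x,y$ again. The cells are now the unit cubes of $[0,N]^d$. The slopes lie in $Y_0:=[0,R]^d$, at mutual distance at least one. For a cell $Q$ and a family $\mathcal A$ of cells put

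$$F_Q(y):=\max_{x\in Q}\{x\cdot y-f(x)\},\qquad F_{\mathcal A}:=\max_{Q\in\mathcal A}F_Q,\qquad F_\emptyset:=-\infty.$$

Let $F$ be the maximum of the $F_Q$ over all cells.

A *block* of level $j$ is a dyadic subcube $X$ of $[0,R]^d$, of side $2^j$, that contains at least one cell. We identify it with its family of cells, which defines $F_X$. We write $c_X$ for the centre of a cube $X$. For $\sigma\in\{\pm1\}^d$, the child $X_\sigma$ is the part of $X$ where $\sigma_i(x-c_X)_i\ge0$ for all $i$. Children without cells are ignored.

*Stage 1.* Going up through the levels $j\ge1$, compute for each block $X$ a *pivot* $p_X\in Y_0$ and a family $\mathcal K_X$ of at most $d+1$ of its cells such that, for $y\in Y_0$,

$$F_X(y)=\max\Big\{F_{\mathcal K_X}(y),\ \max_{\sigma'\ne\sigma}F_{X_{\sigma'}}(y)\Big\}\quad\text{if }\sigma_i(y-p_X)_i\le0\text{ for all }i. \tag{2.2}$$

The construction is given in §3.3.

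*Stage 2.* A *pair* $(X,Y)$ of level $j$ consists of a block $X$ and a dyadic subcube $Y$ of $Y_0$, both of side $2^j$. Its *class* is the vector $c_X+c_Y$. Two pairs $(X,Y)$, $(X',Y')$ of level $j$ are *rivals* if they have the same class and

$$|c_X-c_{X'}|_\infty>d\,2^j.$$

To *compare* two rivals, use (2.2) to compare $F_X$ and $F_{X'}$ at $(c_Y+c_{Y'})/2$, and delete the pair with the smaller value. In case of equality delete either one.

Start with the single pair of the top level. To obtain the list of level $j$, subdivide both members of every pair in the list of level $j+1$, then make comparisons until no rivals remain.

*Stage 3.* For $y\in\mathcal Y$ choose a unit dyadic cube $Y\subset Y_0$ containing $y$. Among the cells $Q$ with $(Q,Y)$ in the last list, select one with the largest $F_Q(y)$, breaking ties by the lexicographically least maximizer. Approximate that maximizer as explained in §3.4. In the original variables, return the resulting point $x_y$ and the number

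$$U(y):=x_y\cdot y-\Pi u(x_y).$$

### 2.2. Convergence of the discrete transform

Define

$$E_k(u,\delta):=\sup_K\ \inf_{\deg P<k}\|u-P\|_{L^\infty(K)},$$

where $K$ runs over the cubes in $I^d$ of side at most $\delta$, and $\deg$ is the total degree.

**THEOREM 2.1.** *Fix integers $d\ge1$ and $a\ge k\ge2$. There is a constant $C=C(d,k,a)$ such that the following statements hold for every continuous $u$ on $I^d$ and every $N\ge k$.*

(i) *We have*

$$\|u^*-u_{N,k}^*\|_{L^\infty(\mathbb R^d)}\le C\,E_k(u,k/N).$$

*The right side tends to zero. It is at most $C|u|_sN^{-s}$ if $u\in\mathcal C^s$ and $0<s\le k$.*

(ii) *Given the values of $u$ on $G_N$ and a set $\mathcal Y$ of resolution $M$, the algorithm performs at most $C(N^d+M^d)$ operations. For every $y\in\mathcal Y$ it finds a cell containing $h_{N,k}(y)$, and*

$$|x_y-h_{N,k}(y)|\le CN^{-a},\qquad 0\le u_{N,k}^*(y)-U(y)\le C\|u\|_\infty N^{-a}.$$

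*In particular, if $u\in\mathcal C^s$ and $0<s\le k$, then*

$$\max_{y\in\mathcal Y}|u^*(y)-U(y)|\le C\|u\|_sN^{-s}.$$

The algorithm uses neither $s$ nor any bound on $u$. Its cost bound is also independent of the position and size of the cube of slopes. We prove (i) here and (ii) in §3.4.

*Proof of* (i). If $\deg P<k$, interpolation reproduces $P$, so

$$\Pi u-u=\Pi(u-P)-(u-P).$$

On a cell $Q$, the Lagrange basis functions of its stencil are bounded by $C$ and their gradients by $CN$. The cell and its stencil lie in a subcube of $I^d$ of side at most $k/N$. Optimizing $P$ on that cube gives $\|\Pi u-u\|_\infty\le CE_k(u,k/N)$, which tends to zero by uniform continuity.

If $u\in\mathcal C^s$ with $s\leq k$, take for $P$ a Taylor polynomial of degree $m$. This gives $E_k(u,k/N)\le C|u|_sN^{-s}$ and

$$\|P_Q-u\|_{L^\infty(Q)}\le C|u|_sN^{-s},\qquad \|DP_Q-Du\|_{L^\infty(Q)}\le C|u|_sN^{1-s}, \tag{2.3}$$

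the second estimate for $s>1$. Finally, $|u^*-(\Pi u)^*|\le\|u-\Pi u\|_\infty$ on $\mathbb R^d$. $\square$

The theorem is optimal. The lower bound below is the classical argument for global optimization; see [N].

**PROPOSITION 2.2.** *Fix $d$ and $s>0$, and let $0<\varepsilon\le1$. Consider deterministic methods that read point values of $u$, possibly adaptively, and compute $u^*$ on $G_M$ within $\varepsilon$ whenever $\|u\|_s\le1$. Their least worst-case cost lies between two positive constant multiples of $\varepsilon^{-d/s}+M^d$.*

*Proof.* The upper bound is Theorem 2.1 with $N$ of order $\varepsilon^{-1/s}$. Writing the output takes at least $M^d$ operations.

Suppose that a method reads at most $(N+1)^d$ values when $u=0$. Divide $I^d$ into $(4N)^d$ equal cubes. At least half of them have no sample point in their interior; let $Z$ be the set of their centres. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\varphi(0)=1$, and put

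$$\beta(x):=\gamma N^{-s}\sum_{z\in Z}\varphi(4N(x-z)). \tag{2.4}$$

For a small $\gamma=\gamma(d,s)>0$ we have $\|\beta\|_s\le1$. The method gives the same answer for $0$ and $-\beta$, whose transforms at $y=0$ differ by at least $\gamma N^{-s}$. Hence $N\ge(\gamma/2\varepsilon)^{1/s}$, and the lower bound follows. $\square$

*Remark* 2.3. It is not enough to find the best node and then optimize near it. Let $d=1$ and $y=0$. Take a node $x_1$ near $1/4$ and a cell midpoint $x_2$ near $3/4$. Let $u$ equal $(x-x_1)^2$ near $x_1$, equal $(x-x_2)^2-1/(8N^2)$ near $x_2$, and be positive elsewhere. For large $N$ this can be done with every derivative bounded independently of $N$. The best node is $x_1$, and optimizing near it leaves the error $1/(8N^2)$.

### 2.3. Convergence of the discrete subdifferentials

Almost everywhere, $h=Du^*$ and $h_{N,k}=Du^*_{N,k}$. A uniform error $\varepsilon$ between Lipschitz convex functions gives an error $O(\sqrt\varepsilon)$ between their subdifferentials, in the sense of graphs [C, Thm. 2.6] or locally in $L^1$ [CCM]. With Theorem 2.1 this would give order $s/2$. The next estimate is better when $s>2$, although $h$ may be discontinuous.

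**THEOREM 2.4.** *If $u\in\mathcal C^s$ and $2\le s\le k$, then for every cube $K\subset\mathbb R^d$ of side $\lambda$,*

$$\int_K|h-h_{N,k}|\,dy\le C(d,k)\,\lambda^{d-1}|u|_sN^{1-s}.$$

We use an analogue of Lucier's estimate [Lc] for the dependence of a scalar conservation law on its flux.

**LEMMA 2.5.** *If $u$ is continuous and $e$ is Lipschitz on $I^d$, then*

$$\int_K|D(u+e)^*-Du^*|\,dy\le d\lambda^{d-1}\operatorname{Lip}(e).$$

*Proof.* The function $\Phi(t,y):=(u+te)^*(y)$ is convex and Lipschitz in $(t,y)$. Any maximizer $x$ gives the subgradient $(-e(x),x)$. Hence $\Phi_t=-e(D_y\Phi)$ almost everywhere. For a smooth vector field $\psi$ with compact support in the interior of $K$ and $|\psi|\le1$, it follows that

$$\int (D(u+e)^*-Du^*)\cdot\psi\,dy=\int_0^1\!\!\int e(D_y\Phi)\operatorname{div}\psi\,dy\,dt. \tag{2.5}$$

Fix $t$ and let $g$ be a mollification of $\Phi(t,\cdot)$. It is smooth and convex, and $Dg\in I^d$. Thus $|D(e\circ Dg)|\le\operatorname{Lip}(e)\Delta g$ almost everywhere. Integrating each $\partial_i^2g$ in the direction $y_i$ gives $\int_K\Delta g\le d\lambda^{d-1}$. Therefore

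$$\Big|\int e(Dg)\operatorname{div}\psi\,dy\Big|\le d\lambda^{d-1}\operatorname{Lip}(e).$$

By dominated convergence the inner integral in (2.5) has the same bound. Take the supremum over $\psi$. $\square$

*Proof of Theorem* 2.4. The function $e=\Pi u-u$ is continuous, so (2.3) gives $\operatorname{Lip}(e)\le C|u|_sN^{1-s}$. Apply the lemma. $\square$

*Remark* 2.6. For $s\ge2$, the orders $s$ and $s-1$ are optimal even for uniformly convex functions. Run a deterministic method that reads $(N+1)^d$ values on $q(x)=|x|^2/2$. Define $\beta$ by (2.4) for its sample points, with $\gamma$ so small that $\|D^2\beta\|\le1/2$. The method cannot distinguish $q$ from $u=q-\beta$, yet $u^*\ge q^*+\gamma N^{-s}$ on $Z$. Moreover, $Du$ is a diffeomorphism of $I^d$ with inverse $h$, so

$$\int_{I^d}|h(y)-y|\,dy=\int_{I^d}|D\beta|\det D^2u\,dx\ge cN^{1-s}.$$

## 3. Properties of the block transforms

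In this section the constants depend only on $d,k,a$, and we put $\theta:=2^d-1$.

### 3.1. Algebraic operations

We use three known results.

**(A1)** A fixed first-order formula over the ordered field $\mathbb R$ is equivalent to a Boolean combination of polynomial sign conditions in its free variables (Tarski–Seidenberg; see [BPR, Chap. 2]). It can therefore be decided in $O(1)$ operations.

**(A2)** For $n$ real polynomials of bounded degree in a fixed number of variables, the sign vectors that occur can be listed in a number of operations polynomial in $n$ [BPR, Chaps. 11 and 13].

**(A3)** Let $\mathcal R$ be a collection of subsets of a finite set $\mathcal A$. Suppose that its traces on any subset of $n$ elements can be listed in $O(n^r)$ operations, with $r$ fixed. For fixed $\varepsilon>0$, one can find deterministically in $O(|\mathcal A|)$ operations a subset of size $O(1)$ that meets every member of $\mathcal R$ with more than $\varepsilon|\mathcal A|$ elements [CM]. Such a subset is called an $\varepsilon$-net.

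Call a real number *implicit* if it is the unique solution of a first-order formula, taken from a fixed finite list, with $O(1)$ stored numbers as parameters. We store the parameters instead of the number. For a stored $y$, both $F_Q(y)$ and the coordinates of its least maximizer are implicit. By (A1), any fixed first-order statement about boundedly many cells and implicit numbers is decided exactly in $O(1)$ operations. Numerical values of implicit numbers are needed only for the output.

**LEMMA 3.1.** *After $O(N)$ preliminary operations, any implicit number $\zeta\in[0,1]$ can be approximated within $N^{-a}$, by a point of $[0,1]$, in $O(1)$ operations.*

*Proof.* By (A1), $\zeta$ is defined by sign conditions on $O(1)$ univariate polynomials of degree at most a fixed $r\geq1$, whose coefficients we can compute. Since $\zeta$ is an isolated solution, it is a root of one of them that is not identically zero. It suffices to cover the roots in $[0,1]$ of such a polynomial $P$ by $O(1)$ intervals of length at most $N^{-a}$, for (A1) then tells us which interval contains $\zeta$.

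Let $n:=\max\{2,\lfloor N^{1/(r+1)^2}\rfloor\}$ and divide $[0,1]$ into $n$ equal intervals. Consider all polynomials $\tilde P$ of degree at most $r$ whose coefficients lie in $n^{-r}\mathbb Z$ and have largest modulus one. For each of them, tabulate the intervals that meet

$$\{t\in[0,1]:|\tilde P(t)|\le(r+1)n^{-r}\}. \tag{3.1}$$

The table costs $O(n^{r(r+1)+1})=O(N)$ operations. The set (3.1) has $O(1)$ components. On a component of length $\ell>0$, Lagrange interpolation at $r+1$ equally spaced points bounds all coefficients of $\tilde P$ by $Cn^{-r}\ell^{-r}$. Thus $\ell\le C/n$, and each entry of the table consists of $O(1)$ intervals.

Divide $P$ by the largest modulus of its coefficients and round them down to $n^{-r}\mathbb Z$. This gives a tabulated $\tilde P$, and the roots of $P$ in $[0,1]$ belong to (3.1). So they are covered by $O(1)$ known intervals of length $1/n$. Rescale each interval to $[0,1]$ and repeat. Since $n\ge N^{1/(2(r+1)^2)}$, a bounded number of repetitions suffices. $\square$

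### 3.2. Comparison of rivals

Call a pair $(X,Y)$ *essential* if $F_X(y)=F(y)$ for some $y\in Y$.

**LEMMA 3.2.** *A comparison never deletes an essential pair. A list of level $j$ without rivals has at most $(d+1)^d(2R/2^j)^d$ pairs.*

*Proof.* Let $(X,Y)$ and $(X',Y')$ be rivals. Put $\ell=2^j$ and $\bar y=(c_Y+c_{Y'})/2$, and suppose $F_{X'}(\bar y)\ge F_X(\bar y)$. Since the classes agree,

$$c_{X'}-c_X=\ell w,\qquad c_Y-\bar y=\ell w/2,\qquad w\in\mathbb Z^d,\quad |w|_\infty\ge d+1.$$

Given $y\in Y$, let $x$ be a maximizer for $F_X(y)$ and $x'$ a maximizer for $F_{X'}(\bar y)$. Then

$$F_X(y)\le F_X(\bar y)+x\cdot(y-\bar y),\qquad F_{X'}(y)\ge F_{X'}(\bar y)+x'\cdot(y-\bar y).$$

Subtracting, we find numbers $|\alpha_i|,|\beta_i|\le1$ with

$$F_{X'}(y)-F_X(y)\ge(x'-x)\cdot(y-\bar y)=\frac{\ell^2}2\sum_{i=1}^d(w_i+\alpha_i)(w_i+\beta_i).$$

A term with $w_i=0$ is at least $-1$. Any other term is at least $(|w_i|-1)^2$. The sum is therefore at least $d^2-(d-1)>0$, so $(X,Y)$ is not essential.

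There are at most $(2R/\ell)^d$ classes, and within a class $X$ determines $Y$. In a class without rivals, each coordinate of $c_X$ takes at most $d+1$ values. $\square$

### 3.3. Pivots

Fix a block $X$ of level $j\ge1$ and write $c=c_X$. For a nonempty family $\mathcal A$ of its cells, define

$$\kappa_{\mathcal A}(y):=(F_{\mathcal A}(y)-c\cdot y,\ y_1,\dots,y_d)\in\mathbb R^{d+1}.$$

We order $\mathbb R^{d+1}$ lexicographically. Then $\kappa_{\mathcal A}=\max_{Q\in\mathcal A}\kappa_Q$, and the convexity of $F_{\mathcal A}$ gives

$$\kappa_{\mathcal A}(y'')\le\max\{\kappa_{\mathcal A}(y),\kappa_{\mathcal A}(y')\}\qquad\text{for }y''\in[y,y']. \tag{3.2}$$

A *box* $B\subset Y_0$ is a product of closed intervals, some of which may be points. Let $\mu(\mathcal A,B)$ be the minimum of $\kappa_{\mathcal A}$ on $B$. It is attained at a single point $p(\mathcal A,B)$, given by its last $d$ coordinates.

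A *basis* of $(\mathcal A,B)$ is a subfamily $\mathcal K$ of at most $d+1$ cells with $\mu(\mathcal K,B)=\mu(\mathcal A,B)$. Bases exist by Helly's theorem, because the sets

$$\{y\in B:\kappa_Q(y)<\mu(\mathcal A,B)\},\qquad Q\in\mathcal A,$$

are convex by (3.2) and have empty intersection.

We take for $\mathcal K_X$ a basis of $(X,Y_0)$ and set

$$p_X:=p(\mathcal K_X,Y_0)=p(X,Y_0).$$

The coordinates of $p_X$ are implicit. Their parameters are $c$, $R$, and the data of at most $d+1$ cells, so they do not refer to other pivots.

**LEMMA 3.3.** *Formula (2.2) holds. Once Stage 1 is complete, a cell attaining $F_X(y)$ at a given $y\in Y_0$ can be found in $O((j+1)\theta^j)$ operations.*

*Proof.* Let $p=p_X$ and let $\sigma$ be as in (2.2). Every $x\in X_\sigma$ satisfies $(x-c)\cdot y\le(x-c)\cdot p$. Hence

$$F_{X_\sigma}(y)-c\cdot y\le F_X(p)-c\cdot p=F_{\mathcal K_X}(p)-c\cdot p\le F_{\mathcal K_X}(y)-c\cdot y.$$

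Thus $F_{X_\sigma}(y)\le F_{\mathcal K_X}(y)\le F_X(y)$, which proves (2.2). That formula needs at most $\theta$ recursive calls and $O(1)$ tests of type (A1). $\square$

It remains to compute $\mathcal K_X$. In all boxes below, the endpoints of the sides are $0$, $R$, or coordinates of pivots already computed. Each test therefore involves only boundedly many stored numbers.

The next lemma adapts the deterministic form [CM], [Ch] of Clarkson's algorithm [Cl] to our setting.

**LEMMA 3.4.** *A basis of $(\mathcal A,B)$ can be computed in $O(|\mathcal A|)$ operations.*

*Proof.* We omit $B$ from the notation. Families of bounded size are handled by (A1). For larger families consider the sets

$$\{Q\in\mathcal A:F_Q(y)>\tau\},\qquad (y,\tau)\in\mathbb R^{d+1}.$$

By (A1) and (A2) they satisfy the hypothesis of (A3). Compute an $\varepsilon$-net $\mathcal S$ with $\varepsilon=1/(4(d+2)^2)$, and start with $\mathcal G=\mathcal S$.

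Find recursively a basis $\mathcal K$ of $\mathcal G$. Put $p=p(\mathcal K)$ and form

$$\mathcal V:=\{Q\in\mathcal A:F_Q(p)>F_{\mathcal K}(p)\}.$$

If $\mathcal V$ is empty, $\mathcal K$ is a basis of $\mathcal A$. Otherwise add $\mathcal V$ to $\mathcal G$ and repeat.

Before the addition, $\mathcal V$ is disjoint from $\mathcal G\supset\mathcal S$, so $|\mathcal V|\le\varepsilon|\mathcal A|$. Fix a basis $\mathcal K^*$ of $\mathcal A$. If $\mathcal V$ misses $\mathcal K^*$, then

$$\mu(\mathcal A)\le\kappa_{\mathcal K^*}(p)\le\kappa_{\mathcal K}(p)=\mu(\mathcal G)\le\mu(\mathcal A).$$

In that case $p=p(\mathcal A)$ and $F_{\mathcal A}(p)=F_{\mathcal K}(p)$, so $\mathcal V$ is empty. Each addition thus brings a new member of $\mathcal K^*$ into $\mathcal G$.

Consequently there are at most $d+2$ recursive calls, each on at most $|\mathcal S|+(d+1)\varepsilon|\mathcal A|$ cells. These sizes sum to at most $|\mathcal A|/2$ once $|\mathcal A|$ exceeds a constant. The remaining work is $O(|\mathcal A|)$, and the bound follows by induction. $\square$

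Applying this lemma to every block would cost $O(R^d\log R)$. To remove the logarithm, we use the pivots inside $X$ to avoid most of its cells. The recursion on the dimension follows Megiddo's search technique [Me].

**PROPOSITION 3.5.** *Suppose that $\mathcal K_Z$ is known for all blocks $Z\subsetneq X$ of positive level. Then $\mathcal K_X$ can be computed in $O(j^{2d+2}\theta^j)$ operations.*

*Proof.* We compute a basis of $(X,B)$ by induction on the dimension $\nu$ of the box $B$. Let $T_\nu$ bound the cost, with $T_{-1}=0$.

We maintain a box $B'\subset B$, a family $\mathcal G$ of cells of $X$, and a list $\mathcal L$ of subblocks of one level, such that

$$\kappa_{\mathcal G}\ge\mu(X,B)\quad\text{on }B\setminus B', \tag{3.3}$$

$$F_X=\max\Big\{F_{\mathcal G},\ \max_{Z\in\mathcal L}F_Z\Big\}\quad\text{on }B'. \tag{3.4}$$

Initially $B'=B$, $\mathcal G$ is empty, and $\mathcal L$ consists of the children of $X$.

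*A cut.* Let $\tau$ lie strictly inside the $i$th side of $B'$, and set $B''=B'\cap\{y_i=\tau\}$. Compute a basis $\mathcal K$ of $(X,B'')$, at cost $T_{\nu-1}$, and add it to $\mathcal G$. Let $z=p(\mathcal K,B')$. Of the two closed parts into which $B''$ divides $B'$, keep one that contains $z$. This choice is a test of type (A1).

If $y$ is discarded, the segment $[y,z]$ meets $B''$ at some $y''$. By (3.2) and the definition of $z$,

$$\mu(X,B)\le\mu(X,B'')=\mu(\mathcal K,B'')\le\kappa_{\mathcal K}(y'')\le\kappa_{\mathcal K}(y).$$

So a cut preserves (3.3). It also preserves (3.4), since $B'$ shrinks and only cells of $X$ are added.

*A descent.* Suppose that the blocks of $\mathcal L$ have positive level. For each $i$, sort the $i$th coordinates of their pivots. Cut repeatedly at a median of those lying strictly inside the $i$th side of $B'$, until none is left. This takes $O(\log(1+|\mathcal L|))$ cuts.

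Now, for each $Z\in\mathcal L$, a single $\sigma$ satisfies $\sigma_i(y-p_Z)_i\le0$ for all $i$ and all $y\in B'$. Add $\mathcal K_Z$ to $\mathcal G$ and replace $Z$ by its children other than $Z_\sigma$. By (2.2), applied to $Z$, this preserves (3.4).

After $j-1$ descents, $\mathcal L$ consists of cells, and we add them to $\mathcal G$. Then (3.3) and (3.4) give $\kappa_{\mathcal G}\ge\mu(X,B)$ on all of $B$. Hence $\mu(\mathcal G,B)=\mu(X,B)$, and Lemma 3.4 applied to $\mathcal G$ yields the required basis.

At all times $|\mathcal L|\le2^d\theta^{j-1}$. There are therefore $O(j^2)$ cuts, the sorting costs $O(j^2\theta^j)$ in total, and $|\mathcal G|=O(j^2+j\theta^j)$. It follows that

$$T_\nu\le Cj^2(T_{\nu-1}+\theta^j),$$

and so $T_d=O(j^{2d+2}\theta^j)$. $\square$

### 3.4. Proof of Theorem 2.1(ii)

The polynomials and the tree of blocks are built in $O(R^d)$ operations. There are at most $(R/2^j)^d$ blocks of level $j$. By Proposition 3.5, Stage 1 costs at most

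$$CR^d\sum_{j\ge1}j^{2d+2}(1-2^{-d})^j=O(R^d). \tag{3.5}$$

In Stage 2, Lemma 3.2 shows that subdivision produces $O((R/2^j)^d)$ pairs of level $j$. Insert them one at a time into an array indexed by the classes. Compare each new pair with its rivals already present, until it is deleted or has no rival left. Between insertions a class holds at most $(d+1)^d$ pairs, so an insertion needs $O(1)$ comparisons. By Lemma 3.3, Stage 2 costs at most

$$CR^d\sum_{j\ge0}(j+1)(1-2^{-d})^j=O(R^d). \tag{3.6}$$

The parent of an essential pair is essential. By Lemma 3.2 and induction from the top level, every essential pair belongs to the list of its level. Stage 3 thus examines every cell that attains $F(y)$, and it selects a cell containing the least global maximizer. A unit cube contains $O(1)$ points of $\mathcal Y$, and the last list has $O(R^d)$ pairs. After grouping this list by $Y$, the selection costs $O(R^d)$ in total.

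Return to the original variables. Let $\zeta\in[0,1]^d$ be the local coordinates of $h_{N,k}(y)$ in the selected cell $Q$. They are implicit numbers. Keep exactly those equal to $0$ or $1$, and approximate the others within $N^{-a}$ by Lemma 3.1. This defines $x_y$, with the stated accuracy, in $O(1)$ operations per slope.

In local coordinates, the second derivatives of $x\cdot y-P_Q(x)$ are bounded by $C\|u\|_\infty$. Its first derivatives at $\zeta$ vanish in every coordinate that was changed. Taylor's formula gives

$$0\le u_{N,k}^*(y)-U(y)\le C\|u\|_\infty N^{-2a}.$$

Since $|\mathcal Y|=O(R^d)$ and $R\le2\max(N,M)$, the proof is complete. $\square$

*Remark* 3.6. If Stage 1 is omitted and $F_X$ is evaluated by scanning its cells, each level costs $O(R^d)$. This much simpler variant needs $O(R^d\log R)$ evaluations of single-cell transforms $F_Q$. It applies to any continuous $f$ for which such evaluations are available.

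## 4. Application to Hamilton–Jacobi equations

Let $2\le s\le k$. Assume that $u_0$ is Lipschitz on $\mathbb R^d$ with constant $L$, and that $u_0$ and $H$ are locally of class $\mathcal C^s$. The functions $u_0^*$ and $H^*$ may still be nonsmooth or infinite, so Theorem 2.1 cannot simply be applied twice.

Instead we use the classical selection of the solution among the characteristics through a point. With a suitable tolerance, this selection keeps the full order of the interpolants. The bounds on the second derivatives localize the search, and from the preceding sections we need only (2.3) and §3.1.

Fix $T>0$ and a cube $K$. Let $K_2$ be a cube containing $\overline B(0,L)$. Let $K_1$ be a cube containing $x-tDH(y)$ for all $x\in K$, $y\in K_2$, and $0\le t\le T$. We suppose that these cubes are given, together with a bound for the $\mathcal C^s$ norms of $u_0$ on $K_1$ and $H$ on $K_2$. In this section all constants, including those in the cost, may depend on these data and on $d,k,s,T$.

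Divide $K_1$ and $K_2$ into $N^d$ cells each. Let $f_Q$ and $g_{Q'}$ be the polynomials of §2.1 for $u_0$ and $H$. By (2.3), their errors are $O(N^{-s})$, and the errors of their gradients are at most a known $\eta=C_0N^{1-s}$.

For $x\in K$ and $0<t\le T$, let $\Gamma_{Q,Q'}(x,t)$ be the set of $(z,y)\in Q\times Q'$ such that

$$|y-Df_Q(z)|\le\eta,\qquad |x-z-tDg_{Q'}(y)|\le t\eta. \tag{4.1}$$

Define $u_N(x,t)$ as the maximum under $(H_1)$, or the minimum under $(H_2)$, of

$$f_Q(z)+y\cdot(x-z)-tg_{Q'}(y) \tag{4.2}$$

over all $Q,Q'$ and all $(z,y)\in\Gamma_{Q,Q'}(x,t)$.

**THEOREM 4.1.** *Under these assumptions and $(H_1)$ or $(H_2)$, the function $u_N$ is well defined and*

$$|u(x,t)-u_N(x,t)|\le CN^{-s}\qquad\text{on }K\times(0,T].$$

*For each $t\in(0,T]$, its values on the uniform grid of $K$ with $(N+1)^d$ nodes can be computed within $CN^{-s}$ in $O(N^d)$ operations, from the grid values of $u_0$ and $H$.*

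Fix $(x,t)$ and put $S(z,y):=u_0(z)+y\cdot(x-z)-tH(y)$. Call $(z,y)\in K_1\times K_2$ *characteristic* if $y=Du_0(z)$ and $x=z+tDH(y)$. Call it *nearly characteristic* if

$$|y-Du_0(z)|\le2\eta,\qquad |x-z-tDH(y)|\le2t\eta.$$

We first examine the two hypotheses separately.

### 4.1. Convex initial condition

**PROPOSITION 4.2.** *Under $(H_1)$, some characteristic pair has $S=u(x,t)$, and every nearly characteristic pair has $S\le u(x,t)+C\eta^2$.*

*Proof.* The function $u_0^*$ is lower semicontinuous, with domain in $\overline B(0,L)$. So the maximum in (1.3) is attained at some $y\in K_2$. The optimality condition is

$$z:=x-tDH(y)\in\partial u_0^*(y).$$

Hence $z\in K_1$, $y=Du_0(z)$, and $u_0^*(y)=y\cdot z-u_0(z)$. This gives $S(z,y)=u(x,t)$.

Now let $(z,y)$ be nearly characteristic and put $\bar y=Du_0(z)\in K_2$. By convexity,

$$S(z,\bar y)=x\cdot\bar y-u_0^*(\bar y)-tH(\bar y)\le u(x,t).$$

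Since $DH$ is Lipschitz on $K_2$,

$$|S(z,\bar y)-S(z,y)|\le|x-z-tDH(y)|\,|\bar y-y|+Ct|\bar y-y|^2\le C\eta^2.\qquad\square$$

### 4.2. Convex Hamiltonian

**PROPOSITION 4.3.** *Under $(H_2)$, some characteristic pair has $S=u(x,t)$, and every nearly characteristic pair has $S\ge u(x,t)-C\eta^2$.*

*Proof.* Since $H$ is finite and convex, $(tH)^*$ is proper, lower semicontinuous, and superlinear. So the minimum in (1.4) is attained at some $z$. The optimality condition is

$$y:=Du_0(z)\in\partial(tH)^*(x-z).$$

Hence $y\in K_2$, $z=x-tDH(y)\in K_1$, and $S(z,y)=u(x,t)$.

Now let $(z,y)$ be nearly characteristic and put $\bar z=x-tDH(y)\in K_1$. By convexity,

$$S(\bar z,y)=u_0(\bar z)+(tH)^*(x-\bar z)\ge u(x,t).$$

Since $Du_0$ is Lipschitz on $K_1$,

$$|S(\bar z,y)-S(z,y)|\le|Du_0(z)-y|\,|\bar z-z|+C|\bar z-z|^2\le C\eta^2.\qquad\square$$

*Proof of Theorem* 4.1. Every characteristic pair satisfies (4.1) in any cells that contain it, so $u_N$ is well defined. Every pair satisfying (4.1) is nearly characteristic. Moreover, (4.2) differs from $S$ by $O(N^{-s})$. The two propositions give

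$$|u-u_N|\le C(N^{-s}+N^{2-2s})\le CN^{-s},$$

because $s\ge2$.

If $\Gamma_{Q,Q'}(x,t)$ is nonempty, then (4.1), the Lipschitz bounds on $Du_0$ and $DH$, and $\eta\le C/N$ imply

$$|c_{Q'}-Df_Q(c_Q)|\le C/N,\qquad |x-c_Q-tDg_{Q'}(c_{Q'})|\le C/N.$$

For each $Q$ this leaves $O(1)$ choices of the cell $Q'$ and the node $x$, and they can be listed by taking integer parts. For each choice, (A1) decides whether $\Gamma_{Q,Q'}(x,t)$ is empty. If it is not, the extremum of (4.2) on this compact set is an implicit number of modulus at most $C$. After rescaling, Lemma 3.1 with $a=k$ approximates it within $CN^{-s}$ in $O(1)$ operations. Keeping the best value found at each node completes the computation in $O(N^d)$ operations. $\square$
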